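\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbf Z}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Critical lengths and control cost for the 1d Navier--Stokes system]{Critical lengths and sharp cost for the null-controllability of the 1d linearized compressible Navier--Stokes system by the inflow density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the one-dimensional barotropic compressible Navier--Stokes equations, linearized around a smooth steady flow with positive density and velocity. One Dirichlet control acts on the density at the inflow point, and the velocity perturbation vanishes at both ends. Let $T_*$ be the time the flow takes to cross the interval. For $T>T_*$, the states of $L^2\times L^2$ that can be steered to zero form a subspace of finite codimension $d$, independent of $T$. For $T\le T_*$, the system is neither null- nor approximately controllable. As $T\downarrow T_*$, the control cost on that subspace lies between two constant multiples of
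\[
(T-T_*)^{2+2d}\exp\Big(\frac{\Gamma(1/4)^4}{8\pi^3}\,\frac{\ell^2}{T-T_*}\Big),
\]
where $\ell$ is the length of the interval in the metric of the diffusion.

For constant flows we compute $d$ for all values of the parameters. It vanishes except at explicit critical lengths. Such lengths exist for every supersonic flow and for countably many subsonic Mach numbers, and for no Mach number in $[\sqrt2/3,1]$. For a real-analytic flow on a compact interval, only finitely many positions of the outflow point are critical. The main tool is a parabolic-hyperbolic Ingham-type inequality whose constant has the optimal order.
\end{abstract}

\keywords{Linearized compressible Navier--Stokes system, boundary null-controllability, critical lengths, control cost, Ingham-type inequality}
\subjclass[2020]{76N06, 93B05, 93B60, 93C20}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

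\subsection{The system under study}
A viscous barotropic fluid in $(0,L)$, with viscosity $\nu>0$, pressure $p(\rho)=a\rho^\gamma$ ($a>0$, $\gamma\ge1$) and body force $f_{\rm ext}(x)$, obeys
\[
\rho_t+(\rho u)_x=0,\qquad \rho(u_t+uu_x)+(p(\rho))_x-\nu u_{xx}=\rho f_{\rm ext}.
\]
Let $(Q(x),V(x))$ be a smooth steady state with $Q,V>0$ on $[0,L]$. We linearize around it and control the incoming density:
\begin{equation}\label{sys}
\begin{dcases}
\rho_t+(V\rho)_x+(Qu)_x=0&\text{in }(0,T)\times(0,L),\\
u_t-Du_{xx}+(Vu)_x+(P\rho)_x+R\rho=0&\text{in }(0,T)\times(0,L),\\
\rho(t,0)=h(t),\quad u(t,0)=u(t,L)=0&\text{for }t\in(0,T),\\
(\rho,u)(0,\cdot)=U_0 .
\end{dcases}
\end{equation}
Here $D=\nu/Q$, $P=p'(Q)/Q$ and $R=\nu V''/Q^2$. These relations are not used below. Our standing assumption is
\begin{equation}\label{hyp}
V,Q,D,P,R\in C^\infty([0,L];\mathbb R),\qquad V,Q,D,P>0\ \text{ on }[0,L].
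\end{equation}
For a constant state, a change of units leads to $V=D=1$, $Q=P=b$, $R=0$, that is, to the equations
\begin{equation}\label{const}
\rho_t+\rho_x+bu_x=0,\qquad u_t-u_{xx}+u_x+b\rho_x=0 .
\end{equation}
In these units $1/b$ is the Mach number and $L$ is the Reynolds number. Bhandari, Chowdhury, Dutta and Kumbhakar \cite[Theorem 1.3]{BCDK} proved null-controllability for $b=L=1$, $T>1$ and $U_0\in H^s_{per}\times L^2$ with $s>1/2$.

\begin{definition}
Let $\Z=L^2(0,L)\times L^2(0,L)$. A state $U_0\in\Z$ is \emph{steered to zero in time $T$} by $h\in L^2(0,T)$ if the solution $U=(\rho,u)$ of \eqref{sys} satisfies $U(T)=0$. The system is \emph{null-controllable} in time $T$ if every $U_0\in\Z$ can be steered to zero. It is \emph{approximately controllable} in time $T$ if, for every $U_0\in\Z$, the attainable states $U(T)$ are dense in $\Z$.
\end{definition}

\subsection{Functional setting and notations}
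Functions are complex-valued; real data have real controls, by taking real parts. We use the operator
\begin{equation}\label{Astar}
\begin{gathered}
A^*(\xi,\eta)=\big(V\xi'+P\eta'-R\eta,\ (D\eta)''+V\eta'+Q\xi'\big),\\
\mathcal D(A^*)=\{(\xi,\eta)\in H^1\times(H^2\cap H^1_0):\ \xi(0)=\xi(L)\},
\end{gathered}
\end{equation}
the observation $\B^*(\xi,\eta)=\xi(L)$, and the output $y_\Phi(t)=\B^*e^{tA^*}\Phi$. Let $\N$ be the span of the generalized eigenfunctions $\Phi$ of $A^*$ with $y_\Phi\equiv0$, and put $d=\dim\N$. The space $\N$ is invariant under $A^*$. Hence $d>0$ if and only if, for some $\lambda\in\mathbb C$, the equations
\begin{equation}\label{eig}
V\xi'+P\eta'-R\eta=\lambda\xi,\qquad (D\eta)''+V\eta'+Q\xi'=\lambda\eta
\end{equation}
have a nonzero solution with
\begin{equation}\label{over}
\xi(0)=\eta(0)=\xi(L)=\eta(L)=0 .
\end{equation}
In that case we call the length $L$ \emph{critical}. Finally, set
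\begin{equation}\label{consts}
T_*=\int_0^L\frac{dx}{V},\qquad \ell=\int_0^L\frac{dx}{\sqrt D},\qquad
\kappa=\frac{\Gamma(1/4)^4}{8\pi^3}\approx0.6966,\qquad
\Theta(\tau)=\tau^{2+2d}e^{\kappa\ell^2/\tau}.
\end{equation}
The letters $c,C$ denote positive constants independent of $\tau$ and of the frequency indices. We write $X\asymp Y$ for $cY\le X\le CY$, and $x_+=\max(x,0)$. A norm without subscript is an $L^2$ norm.

\subsection{Main results}

\begin{theorem}[Controllable states, minimal time and cost]\label{main}
Assume \eqref{hyp}. Then $d<\infty$, and the following hold.
\begin{itemize}
\item[(i)] Let $T>T_*$. A state $U_0\in\Z$ can be steered to zero in time $T$ if and only if $U_0\in\N^\perp$. Null-controllability and approximate controllability in time $T$ are each equivalent to $d=0$.
\item[(ii)] For $0<T\le T_*$, system \eqref{sys} is neither null- nor approximately controllable.
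\item[(iii)] Let $\mathcal K(T)$ be the least constant such that every $U_0\in\N^\perp$ is steered to zero in time $T$ by a control with $\|h\|\le\mathcal K(T)\|U_0\|$. There are $c,C,\tau_0>0$ such that
\[
c\,\tau^{2+2d}e^{\kappa\ell^2/\tau}\le\mathcal K(T_*+\tau)\le C\,\tau^{2+2d}e^{\kappa\ell^2/\tau},\qquad 0<\tau\le\tau_0 .
\]
\end{itemize}
\end{theorem}

For constant flows we have $T_*=\ell=L$, and all critical lengths can be listed.

\begin{theorem}[Critical lengths of constant flows]\label{crit}
Consider \eqref{const} with $b,L>0$.
\begin{itemize}
\item[(i)] Let $b<1$, and let $\sigma$ be the unique root in $(0,1)$ of $\sigma+2\sigma^2-\sigma^3=2b^2$. Then $L$ is critical if and only if
\[
L=\frac{4\pi n}{(1+\sigma)\sqrt{(1-\sigma)(1+3\sigma)}}\quad\text{for some }n\in\mathbb N^*.
\]
In that case $d=1$.
\item[(ii)] If $1\le b\le3/\sqrt2$, no length is critical.
\item[(iii)] Let $b>3/\sqrt2$. Then $L$ is critical if and only if there are $j,k\in\mathbb N^*$ with
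\begin{equation}\label{sub}
\begin{aligned}
(2\pi/L)^2\,(j^2+jk+k^2)&=b^4+8b^2+5,\\
(2\pi/L)^3\,jk(j+k)&=2(b^4+3b^2+3)\sqrt{2b^2-9}.
\end{aligned}
\end{equation}
In that case $d=2$, and $b$ and $L/\pi$ are algebraic numbers.
\end{itemize}
\end{theorem}

For example, $(b^2,L)=(7/16,\,16\pi/\sqrt{45})$ is of type (i). The value $b^2=8+7\sqrt2$ gives solutions of \eqref{sub} with $j=k$. On the unit interval there is no exception.

\begin{corollary}\label{unit}
Let $L=1$ and let $b>0$ be arbitrary. System \eqref{const}, with the boundary conditions of \eqref{sys}, is null-controllable in $L^2(0,1)\times L^2(0,1)$ if and only if $T>1$. The same holds for approximate controllability. Moreover $\mathcal K(T)\asymp(T-1)^2e^{\kappa/(T-1)}$ as $T\downarrow1$.
\end{corollary}

Steady states without body force solve an analytic differential equation, so the next result applies to all of them.

\begin{theorem}[Critical lengths of analytic flows]\label{analytic}
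Assume \eqref{hyp}, with coefficients that are real-analytic on $[0,L]$. Then only finitely many $L'\in(0,L]$ are critical for the system restricted to $(0,L')$.
\end{theorem}

Theorem \ref{main} rests on the following statement about exponential sums.

\begin{proposition}[A sharp combined Ingham-type inequality]\label{ingham}
Let $T_*,\ell>0$ and $\beta\in\mathbb R$, let $k_0\ge1$ and $0\le d\le3k_0-2$ be integers, and define $\Theta$ as in \eqref{consts}. Let
\begin{equation}\label{asym}
\lambda^p_k=-\frac{\pi^2k^2}{\ell^2}+O(1)\quad(k\ge k_0),\qquad
\lambda^h_m=\beta+\frac{2\pi im}{T_*}+O\Big(\frac1{|m|}\Big)\quad(|m|\ge k_0)
\end{equation}
be pairwise distinct complex numbers. Let $\Pi$ be a monic polynomial of degree $3k_0-2-d$ that vanishes at none of them. Consider all finite sums
\begin{equation}\label{sums}
y(t)=y_0(t)+\sum_{k\ge k_0}a_ke^{\lambda_k^pt}+\sum_{|m|\ge k_0}b_me^{\lambda^h_mt},\qquad \Pi(\partial_t)y_0=0 .
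\end{equation}
There are $c,C,\tau_0>0$ such that, for $0<\tau\le\tau_0$ and $T=T_*+\tau$, every such sum satisfies
\begin{equation}\label{ing}
\|y_0\|_{L^2(0,1)}+\sup_{k\ge k_0}\frac{|a_k|\,e^{\tau\Re\lambda_k^p/2}}{k^{2+2d}}+\Big(\sum_{|m|\ge k_0}|b_m|^2\Big)^{1/2}\le C\,\Theta(\tau)\,\|y\|_{L^2(0,T)} .
\end{equation}
Conversely, if $|a_{k_0}|\le K\|y\|_{L^2(0,T)}$ for all such sums, then $K\ge c\,\Theta(\tau)$.
\end{proposition}

\subsection{Literature on related controllability results}
The closest work is \cite{BCDK}. Besides the theorem quoted above, it proves approximate controllability in $\Z$ for $b=L=1$ and $T>1$. We recall that a later version of that work treats $L=1$ under the condition $b^4+8b^2+5<4\pi^2$, with $L^2$ densities for $T>1$ and a negative result for $T<1$. We could not consult that version and use nothing from it, but we do not claim those cases as new.

For periodic boundary conditions, interior controls are studied in \cite{CMRR} and a single boundary control in \cite{Kum}. Maity \cite{Mai} showed that transport prevents null-controllability in small time. For parabolic-transport systems with constant coefficients on the torus, the minimal time is identified in \cite{BKL}, where the critical time itself is left open; see also \cite{KoL}. For the nonlinear equations, local controllability with boundary controls on both unknowns is proved in \cite{EGGP,ES}.

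Mixed parabolic-hyperbolic families of exponentials are studied in \cite{Han,ZZ,KT,BCDK} for a fixed time above the critical one. For a degenerate wave-heat system, Han, Yu and Zuazua \cite{HYZ} recently proved that null-controllability fails at the critical time, and that minimal control norms diverge as that time is approached.

The number $\kappa$ comes from the heat equation. Dard\'e and Ervedoza \cite{DE} bounded the exponential rate of the cost of fast boundary controls by a constant close to $0.6966$. Lissy \cite{Lis} proved that this rate is optimal and found its closed form; see the account in \cite[Section 1]{KL}.

\subsection{Approach and contribution of the present work}
To our knowledge, the following are new for \eqref{sys}: the existence and the complete list of critical lengths, the treatment of non-constant flows, the negative answer at $T=T_*$, and the two-sided cost estimate, in which both the exponential rate and the power of $T-T_*$ are exact.

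From \cite{BCDK} we take the auxiliary system with a periodic condition on the density, and the use of Guo's theorem \cite{Guo}. We replace the explicit computation of eigenfunctions by a perturbation argument based on the classical effective viscous flux. Critical lengths are found by asking that three characteristic roots have the same exponential. This is Rosier's argument for the Korteweg--de Vries equation \cite{Ros}, applied in \cite{BCDK} to $b=L=1$.

The upper bound in Proposition \ref{ingham} follows the product-and-multiplier scheme of Fattorini and Russell \cite{FR}. Our multiplier is the solution of $\phi''=(\kappa^2\ell^4t^{-4}+s^2/4)\phi$ that decays at $t=0$, viewed as a function of $s$. This choice loses no power of $\tau$. The lower bound is complex-analytic, as is the one in \cite{Lis}. We obtain it from Cauchy's formula in a plane with two slits.

\subsection{Paper organization}
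\begin{itemize}
\item[--] Section \ref{s:wp} deals with well-posedness and with the auxiliary system.
\item[--] Section \ref{s:spec} describes the spectrum of $A^*$. The computations are postponed to Section \ref{s:detail}.
\item[--] Section \ref{s:obs} estimates the observation terms and proves Theorems \ref{crit} and \ref{analytic}.
\item[--] Section \ref{s:ing} proves Proposition \ref{ingham}.
\item[--] Section \ref{s:null} proves Theorem \ref{main} and Corollary \ref{unit}.
\item[--] Section \ref{s:end} contains some remarks and open questions.
\end{itemize}

\section{Well-posedness of the system}\label{s:wp}
For $\theta\in\{0,1\}$, replace the condition $\rho(t,0)=h(t)$ in \eqref{sys} by
\begin{equation}\label{bc}
(V\rho)(t,0)=\theta\,(V\rho)(t,L)+g(t).
\end{equation}
The case $\theta=0$, $g=V(0)h$ is \eqref{sys}. We call the case $\theta=1$ the \emph{auxiliary system}. Let
\[
A_\theta(\rho,u)=\big(-(V\rho)'-(Qu)',\ Du''-(Vu)'-(P\rho)'-R\rho\big),
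\]
defined on the pairs in $H^1\times(H^2\cap H_0^1)$ that satisfy \eqref{bc} with $g=0$. A \emph{strong solution} is one in $C^1([0,T];\Z)\cap C([0,T];H^1\times(H^2\cap H^1_0))$. A \emph{solution} is a limit in $C([0,T];\Z)$ of strong solutions whose data converge in $\Z\times L^2(0,T)$.

\begin{lemma}\label{wp}
The operator $A_\theta$ generates a strongly continuous semigroup on $\Z$ and has compact resolvent. The adjoint of $A_1$ is \eqref{Astar}. For $U_0\in\Z$ and $g\in L^2(0,T)$ there is a unique solution, and
\begin{equation}\label{energy}
\|U\|_{C([0,T];\Z)}+\|\rho(\cdot,L)\|_{L^2(0,T)}\le C(\|U_0\|+\|g\|),
\end{equation}
where $C$ is uniform for bounded $T$.
\end{lemma}

\begin{proof}
For a strong solution, multiply the two equations by $(1+3x/L)V\bar\rho$ and by $\bar u$, and take twice the real part. The boundary terms are
\[
|(V\rho)(t,0)|^2-4|(V\rho)(t,L)|^2\le2|g|^2-2|(V\rho)(t,L)|^2.
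\]
After an integration by parts, the coupling terms are $O(\|\rho\|\,\|u\|_{H^1})$. Hence
\[
\frac{d}{dt}\int_0^L\Big(\big(1+\tfrac{3x}L\big)V|\rho|^2+|u|^2\Big)dx+c\|u_x\|^2+2|(V\rho)(t,L)|^2\le C\|U\|^2+2|g|^2 .
\]
This gives \eqref{energy} for strong solutions. The same computation shows that $A_\theta-C$ is dissipative for an equivalent inner product.

Let $\lambda>0$ be large. The scalar operator $\rho\mapsto\lambda\rho+(V\rho)'$, with its boundary condition, has an inverse of norm $O(1/\lambda)$ in $L^2$. Use it to eliminate $\rho$ from the resolvent equation. The resulting sesquilinear form in $(u,v)\in H^1_0\times H^1_0$ is that of $\lambda u-Du''+(Vu)'$, plus a term bounded by $C\lambda^{-1}\|u\|_{H^1}\|v\|_{H^1}$. By the Lax--Milgram theorem and elliptic regularity, $\lambda-A_\theta$ is onto. The Lumer--Phillips theorem gives the semigroup, and the domain embeds compactly in $\Z$. The same elimination shows that $\lambda$ minus the operator \eqref{Astar} is onto. That operator is a restriction of the adjoint of $A_1$, so the two coincide.

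If $U_0\in\mathcal D(A_\theta)$ and $g\in C_c^\infty(0,T)$, subtracting $g(t)(1-x/L)/V$ from $\rho$ gives a problem with a smooth source, hence a strong solution. The general case follows by density from \eqref{energy}.
\end{proof}

By \eqref{energy}, system \eqref{sys} and the auxiliary system have the same trajectories. Their controls are related by $V(0)h=(V\rho)(\cdot,L)+g$, so that
\begin{equation}\label{equiv}
\|h\|\le C(\|U_0\|+\|g\|),\qquad\|g\|\le C(\|U_0\|+\|h\|).
\end{equation}
For the auxiliary system and $\Phi\in\mathcal D(A^*)$, integration by parts gives
\begin{equation}\label{dual}
\ip{U(T)}{\Phi}=\ip{U_0}{e^{TA^*}\Phi}+\int_0^Tg(T-t)\,\overline{y_\Phi(t)}\,dt .
\end{equation}
Taking $U_0=0$ and using \eqref{energy}, we see that $\Phi\mapsto y_\Phi$ extends to a bounded map from $\Z$ to $L^2(0,T)$. Thus \eqref{dual} holds for all $\Phi\in\Z$.

\section{Spectral properties of the adjoint operator}\label{s:spec}
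The following lemma is proved in Section \ref{s:detail}.

\begin{lemma}\label{branches}
There are Riesz bases $\{\varphi_k\}_{k\ge1}$ and $\{e_m\}_{m\in\mathbb Z}$ of $L^2(0,L)$ with the following property. For large $k$ and $|m|$, the operator $A^*$ has eigenpairs $(\lambda_k^p,\Phi_k^p)$ and $(\lambda^h_m,\Phi^h_m)$ that satisfy \eqref{asym} with $\beta=-T_*^{-1}\int_0^L\frac{PQ}{DV}\,dx$, and
\[
\|\Phi^p_k-(0,\varphi_k)\|\le\frac Ck,\qquad\|\Phi_m^h-(e_m,0)\|\le\frac C{|m|},\qquad\lim_{|m|\to\infty}\B^*\Phi^h_m=1 .
\]
\end{lemma}

\begin{theorem}[Guo \cite{Guo}]\label{guo}
Let $\mathcal A$ be a densely defined operator with compact resolvent in a Hilbert space, and let $\{\phi_n\}_{n\ge1}$ be a Riesz basis. Suppose that $\{\psi_n\}_{n>N}$ are generalized eigenvectors of $\mathcal A$ with $\sum_{n>N}\|\psi_n-\phi_n\|^2<\infty$. Then there are $N'>N$ and $N'$ generalized eigenvectors which, together with $\{\psi_n\}_{n>N'}$, form a Riesz basis.
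\end{theorem}

\begin{proposition}\label{basis}
For every sufficiently large $k_0$ there is a sum $\Z_0$ of root spaces of $A^*$, of dimension $3k_0-2$, with the following properties. Any basis of $\Z_0$, together with $\{\Phi_k^p\}_{k\ge k_0}$ and $\{\Phi^h_m\}_{|m|\ge k_0}$, is a Riesz basis of $\Z$. The corresponding numbers $\lambda_k^p$, $\lambda_m^h$ are pairwise distinct, and none is an eigenvalue of $A^*|_{\Z_0}$.
\end{proposition}

\begin{proof}
Lemma \ref{branches} and Theorem \ref{guo} give a Riesz basis of generalized eigenfunctions, indexed by $\mathbb N^*\sqcup\mathbb Z$, all but finitely many of which are the $\Phi_k^p$ and $\Phi^h_m$. By \eqref{asym}, if $k_0$ is large, a basis vector with index $k\ge k_0$ or $|m|\ge k_0$ shares its eigenvalue with no other basis vector. Applying the Riesz projections to expansions in the basis shows that each root space is spanned by the basis vectors it contains. Let $\Z_0$ be the span of the remaining $(k_0-1)+(2k_0-1)$ vectors.
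\end{proof}

\section{Estimates of the observation terms}\label{s:obs}
For $\mathcal P\eta=(D\eta)''+V\eta'$ and $w=D\exp\int_0^xV/D$ we have
\begin{equation}\label{SL}
w\,\mathcal P\eta=(wD\eta')'+wD''\eta .
\end{equation}
Introduce the effective flux $q$ and the function $f$ by
\begin{equation}\label{qf}
q=D\eta'+Q\xi,\qquad f=\frac PD\,q-R\eta .
\end{equation}
The two equations \eqref{eig} are then equivalent, respectively, to
\begin{equation}\label{flux}
V\xi'-\frac{PQ}D\xi+f=\lambda\xi,\qquad q'=\lambda\eta-(D'\eta)'-V\eta'+Q'\xi .
\end{equation}

\subsection{High frequencies}

\begin{lemma}\label{trace}
For every $C_0>0$ there are $\mu_0,c>0$ with the following property. Let $0<L'\le L$, and let $(\xi,\eta)$ solve \eqref{eig} on $[0,L']$ with $\xi(0)=\xi(L')$ and $\eta(L')=0$. Put $\mu=-\Re\lambda$. If $|\Im\lambda|\le C_0$ and $\min(\mu,\mu L')\ge\mu_0$, then
\[
|\xi(L')|\ge c\,\mu^{-1/2}\|\eta\|_{L^\infty(0,L')} .
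\]
\end{lemma}

\begin{proof}
Let $E=|q|^2/D+\mu|\eta|^2$ and $\mathsf m=\max\sqrt E$, so that $|f|\le C\mathsf m$. Since $\xi(0)=\xi(L')$, the maximum of $|\xi|$ is attained at a point of $(0,L']$. At that point $\Re(\bar\xi\xi')\ge0$, and the first equation of \eqref{flux} gives $\|\xi\|_\infty\le C\mathsf m/\mu$.

We have $q'=-\mu\eta+O(|q|+|\eta|+|\xi|)$ and $\eta'=q/D+O(|\xi|)$. The leading terms cancel in $E'$, and therefore
\[
|E'|\le CE+C\mathsf m^2\mu^{-1/2},\qquad|f'|\le C\mathsf m\sqrt\mu .
\]
For large $\mu$, Gronwall's lemma gives $E(L')\ge c\,\mathsf m^2$. As $\eta(L')=0$, it follows that $|f(L')|\ge c\,\mathsf m$.

The function $z=\lambda\xi-f$ satisfies $|z(0)|\le C\mathsf m$ and
\[
Vz'=\lambda z+\lambda\frac{PQ}D\xi-Vf'=\lambda z+O(\mathsf m\sqrt\mu).
\]
Hence $|z(L')|\le C\mathsf m(e^{-c\mu L'}+\mu^{-1/2})$. If $\mu_0$ is large, we get $|\lambda\xi(L')|\ge c\,\mathsf m\ge c\sqrt\mu\,\|\eta\|_\infty$.
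\end{proof}

By Lemmas \ref{branches} and \ref{trace}, we can fix $k_0$ in Proposition \ref{basis} so that
\begin{equation}\label{obs}
|\B^*\Phi_k^p|\ge\frac ck\quad(k\ge k_0),\qquad|\B^*\Phi_m^h|\ge\frac12\quad(|m|\ge k_0).
\end{equation}
Exponential polynomials with different exponents are linearly independent. Hence $\N=\{\Phi\in\Z_0:y_\Phi\equiv0\}$, and $d\le 3k_0-2$. The space $\{y_\Phi:\Phi\in\Z_0\}$ has dimension $3k_0-2-d$ and is invariant under differentiation. Therefore
\begin{equation}\label{quot}
\Phi\mapsto y_\Phi\ \text{ induces an isomorphism from }\Z_0/\N\text{ onto }\ker\Pi(\partial_t),
\end{equation}
where $\Pi$ is a monic polynomial of degree $3k_0-2-d$ whose roots are eigenvalues of $A^*|_{\Z_0}$.

\subsection{Low frequencies for constant flows}

\begin{proof}[\bf Proof of Theorem \ref{crit}]
{\bf Step 1.} \emph{Reduction to a cubic.} If $\lambda=0$, then \eqref{eig} gives $\eta''=(b^2-1)\eta'$, and \eqref{over} forces $\eta=\xi=0$. So let $\lambda\ne0$. The vector $Y=(\xi,\eta,\eta')$ solves $Y'=\mathsf MY$, where
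\[
\mathsf M=\begin{pmatrix}\lambda&0&-b\\0&0&1\\-b\lambda&\lambda&b^2-1\end{pmatrix}.
\]
The characteristic polynomial of $\mathsf M$ is
\[
\chi(z)=z^3-3rz^2-2\lambda z+\lambda^2,\qquad 3r=\lambda+b^2-1 .
\]
Problem \eqref{eig}--\eqref{over} has a nonzero solution exactly when $\mathsf e=(0,0,1)$ is an eigenvector of $e^{L\mathsf M}$, and this solution is unique up to a factor. Since $b\lambda\neq0$, the vectors $\mathsf e,\mathsf{Me},\mathsf M^2\mathsf e$ form a basis. So the condition says that $e^{L\mathsf M}$ is a multiple of the identity. This forces $\mathsf M$ to be diagonalizable, and a diagonalizable matrix with a cyclic vector has simple eigenvalues. The condition is thus equivalent to the following one: the roots of $\chi$ are distinct and differ by integer multiples of $2\pi i/L$.

The mean of the roots is $r$, and $\chi(r+i\theta)=-i(\theta^3-S\theta-J)$ with
\[
S=-3r^2-2\lambda,\qquad iJ=-2r^3-2\lambda r+\lambda^2 .
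\]
We therefore need $\theta^3-S\theta-J$ to have three distinct real roots whose gaps lie in $\frac{2\pi}L\mathbb N^*$. In particular $S>0$ and $J\in\mathbb R$. Since $\Im S=-6(1+\Re r)\Im r$, there are two cases.

\smallskip
{\bf Step 2.} \emph{The case of real $r$.} Here $iJ$ is real, so $J=0$. This reads $(\lambda-r)^2=r^2(1+2r)$, and $r\ne0$ because $\lambda\ne0$. Write $\lambda=(1+\sigma)r$ with $\sigma\in\mathbb R$. Then $r=(\sigma^2-1)/2$, and
\[
S=\tfrac14(1+\sigma)^2(1-\sigma)(1+3\sigma),\qquad 2b^2=\sigma(1+2\sigma-\sigma^2).
\]
We have $S>0$ exactly for $-1/3<\sigma<1$. On that interval $1+2\sigma-\sigma^2>0$, so $b^2>0$ requires $0<\sigma<1$. The map $\sigma\mapsto b^2$ is an increasing bijection of $(0,1)$. Thus this case requires $b<1$, and each $b<1$ gives exactly one $\lambda\neq0$ with $J=0$ and $S>0$. The roots are then $\theta=0,\pm\sqrt S$, and the condition on the gaps is $L\sqrt S\in2\pi\mathbb N^*$.

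\smallskip
{\bf Step 3.} \emph{The case $r=-1+i\omega$, $\omega\in\mathbb R\setminus\{0\}$.} Here $\lambda=-2-b^2+3i\omega$, and
\[
S=1+2b^2+3\omega^2,\qquad iJ=(b^4+2b^2+2-9\omega^2)+2i\omega(\omega^2-4-2b^2).
\]
So $J$ is real exactly when $9\omega^2=b^4+2b^2+2$, which gives two conjugate values of $\lambda$. For these values,
\[
3S=b^4+8b^2+5,\qquad J=\frac{2\omega}9(b^4-16b^2-34),
\]
and expanding gives
\[
4S^3-27J^2=4(2b^2-9)(b^4+3b^2+3)^2 .
\]
The roots $\theta$ are therefore real and distinct exactly when $b^2>9/2$. If their consecutive gaps are $x$ and $y$, then $3S=x^2+xy+y^2$ and $4S^3-27J^2=x^2y^2(x+y)^2$. Conversely, these two numbers determine $S$ and $|J|$, hence the roots up to a common sign, hence the gaps. So the condition on the gaps is \eqref{sub}.

Eliminating $L$ from \eqref{sub} gives an equation of degree six in $b^2$ with integer coefficients. Hence $b$ is algebraic, and so is $L/\pi$.

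\smallskip
{\bf Step 4.} \emph{There is no Jordan chain in $\N$.} Let $\Phi(\cdot;\lambda)$ be the solution of \eqref{eig} with $Y(0)=\mathsf e$. Suppose that $\Phi_1\in\N$ and $(A^*-\lambda_0)\Phi_1=\Phi(\cdot;\lambda_0)$. Then $\Phi_1-\partial_\lambda\Phi(\cdot;\lambda_0)$ solves \eqref{eig} and vanishes at $0$, so it is a multiple of $\Phi(\cdot;\lambda_0)$. It follows that $\Phi(L;\lambda)=O(|\lambda-\lambda_0|^2)$.

In other words, $e^{L\mathsf M}\mathsf e=\zeta(\lambda)\mathsf e+O(|\lambda-\lambda_0|^2)$ for a holomorphic function $\zeta$. Applying $\mathsf M$ and $\mathsf M^2$ gives $e^{L\mathsf M}=\zeta(\lambda)I+O(|\lambda-\lambda_0|^2)$. Hence the three simple roots of $\chi$ have the same $\lambda$-derivative at $\lambda_0$. Their sum is $\lambda+b^2-1$, so this derivative is $1/3$. Consequently
\[
3\partial_\lambda\chi+\partial_z\chi=4\lambda_0-6(1+r)z
\]
vanishes at three distinct points $z$. This gives $\lambda_0=0$, which was excluded.

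Thus $d$ is the number of admissible values of $\lambda$, and Steps 2 and 3 prove the theorem.
\end{proof}

\subsection{Low frequencies for analytic flows}

\begin{lemma}\label{apriori}
Assume \eqref{hyp}. There are $\delta_0,C_1>0$ with the following property. If $0<L'\le L$ and \eqref{eig} has a nonzero solution with $\xi=\eta=0$ at both $0$ and $L'$, then $L'\ge\delta_0$ and $|\lambda|\le C_1$.
\end{lemma}

\begin{proof}
Norms are taken on $(0,L')$. We have $\eta\not\equiv0$ and $\|\eta\|\le L'\|\eta'\|$. Put $\mu=-\Re\lambda$ and $\delta=\min(L',1/|\mu|)$. Integrate the first equation of \eqref{eig} from $0$ if $\mu\ge0$, and from $L'$ otherwise. Young's inequality gives $\|\xi\|\le C\delta\|\eta'\|$. Testing the second equation with $w\bar\eta$ and using \eqref{SL}, we get
\begin{equation}\label{test}
\lambda\int w|\eta|^2+\int wD|\eta'|^2=\int wD''|\eta|^2+O(\|\xi\|\,\|\eta'\|).
\end{equation}

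Suppose that $\delta$ is small. The real part of \eqref{test} gives $c\|\eta'\|^2\le(\mu+C)\|\eta\|^2$, and so $\mu+C\ge c/L'^2$. Hence $\mu\to+\infty$ as $\delta\to0$, and $\mu L'\ge c\sqrt\mu$. The imaginary part gives
\[
|\Im\lambda|\,\|\eta\|^2\le C\mu^{-1}\|\eta'\|^2\le C\|\eta\|^2.
\]
Lemma \ref{trace} now contradicts $\xi(L')=0$. Therefore $\delta\ge\delta_0$, that is, $L'\ge\delta_0$ and $|\Re\lambda|\le1/\delta_0$.

If $|\lambda|$ is large, \eqref{test} then yields $|\lambda|\|\eta\|^2+\|\eta'\|^2\le C\|\xi\|^2$. In particular $\xi\not\equiv0$. By \eqref{flux}, $\|f\|_{H^1}\le C|\lambda|^{1/2}\|\xi\|$. Solve the first equation of \eqref{flux} with $\xi(0)=0$, and integrate by parts once in Duhamel's formula. This gives
\[
\|\xi\|\le C|\lambda|^{-1}\|f\|_{H^1}\le C|\lambda|^{-1/2}\|\xi\|,
\]
which bounds $|\lambda|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{analytic}]
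Extend the coefficients analytically to an interval $[0,L_1]$ with $L_1>L$ on which \eqref{hyp} holds, and apply Lemma \ref{apriori} there. Let $(\xi,\eta)(x;\lambda)$ solve \eqref{eig} with $\xi(0)=\eta(0)=0$ and $\eta'(0)=1$. It is holomorphic near $[0,L_1]\times\mathbb C$. A length $x$ is critical if and only if $\xi(x;\cdot)$ and $\eta(x;\cdot)$ have a common zero.

Fix $x_0\in(0,L_1)$. By Lemma \ref{apriori}, one of the two functions, call it $F_1$, does not vanish identically in $\lambda$ at $x_0$. Call the other $F_2$. Choose $C_2>C_1$ such that $F_1(x_0;\cdot)$ has no zero on $|\lambda|=C_2$. For complex $x$ near $x_0$, let $z_1(x),\dots,z_n(x)$ be the zeros of $F_1(x;\cdot)$ in $|\lambda|<C_2$, with multiplicity. The product $\prod_jF_2(x;z_j(x))$ is holomorphic in $x$, because the power sums of its factors are contour integrals. By Lemma \ref{apriori}, its real zeros near $x_0$ are exactly the critical lengths near $x_0$.

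Hence the set of accumulation points of critical lengths is both open and closed in $(0,L_1)$. It does not meet $(0,\delta_0)$, so it is empty. Only finitely many critical lengths can then lie in $[\delta_0,L]$.
\end{proof}

\section{A sharp parabolic-hyperbolic Ingham-type inequality}\label{s:ing}
This section proves Proposition \ref{ingham}. We multiply $y$ by a fixed decaying exponential, which changes all quantities by bounded factors. We may thus assume that $\beta\le-1$, that all exponents (including the roots of $\Pi$) have real part at most $-1$, and that $|\Im\lambda_k^p|\le-\Re\lambda_k^p$. Put
\[
\lambda_k^0=-\pi^2k^2/\ell^2,\qquad\gamma_m=\beta+2\pi im/T_*.
\]
The functions $e^{\gamma_mt}$ form a Riesz basis of $L^2(0,T_*)$, and $\|e^{\lambda^h_mt}-e^{\gamma_mt}\|_{L^2(0,T_*)}\le C/|m|$. So there is $m_1\ge k_0$ such that
\begin{equation}\label{riesz}
\{e^{\gamma_mt}\}_{|m|<m_1}\cup\{e^{\lambda_m^ht}\}_{|m|\ge m_1}\ \text{ is a Riesz basis of }L^2(0,T_*).
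\end{equation}
Property \eqref{riesz} is not affected by the normalization just made.

\subsection{The generating function}
Fix $0<\epsilon<\min(1,\pi/T_*,\pi^2/\ell^2)$. Let $\mathcal E$ be the union of the discs $|s-\lambda_k^0|<\epsilon k$ and $|s-\gamma_m|<\epsilon$. Apart from finitely many, these discs have pairwise disjoint closures.

\begin{lemma}\label{gen}
There is an entire function $\Delta$ whose zeros, with multiplicity, are the $\lambda_k^p$, the $\lambda_m^h$ and the roots of $\Pi$, and which satisfies
\begin{gather}
|\Delta(s)|\le Ce^{T_*(\Re s)_++C\sqrt{|s|}}\quad(s\in\mathbb C),\label{D1}\\
|\Delta(s)|\ge c|s|^{-d-1/2}e^{T_*(\Re s)_++\ell\Re\sqrt s}\quad(s\notin\mathcal E,\ |s|\text{ large}),\label{D2}\\
|\Delta(i\omega)|\asymp(1+|\omega|)^{-d-1/2}e^{\ell\sqrt{|\omega|/2}}\quad(\omega\in\mathbb R),\label{D3}\\
|\Delta'(\lambda_k^p)|\ge ck^{-2-2d},\qquad|\Delta'(\lambda_m^h)|\ge ce^{c\sqrt{|m|}} .\label{D4}
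\end{gather}
\end{lemma}

\begin{proof}
The zeros of $\Delta_0(s)=(e^{T_*(s-\beta)}-1)\sinh(\ell\sqrt s)/\sqrt s$ are the $\lambda_k^0$ and the $\gamma_m$. Let $\Pi_0$ be the monic polynomial of degree $3k_0-2$ with roots $\lambda^0_k$ ($1\le k<k_0$) and $\gamma_m$ ($|m|<k_0$). Define
\[
\Delta(s)=\Delta_0(s)\,\frac{\Pi(s)}{\Pi_0(s)}\prod_{k\ge k_0}\frac{s-\lambda_k^p}{s-\lambda_k^0}\prod_{|m|\ge k_0}\frac{s-\lambda_m^h}{s-\gamma_m}.
\]
By \eqref{asym}, this is an entire function with the required zeros. For large $s\notin\mathcal E$,
\[
\sum_k\frac1{|s-\lambda_k^0|}+\sum_m\frac1{(1+|m|)|s-\gamma_m|}\le C\frac{\log|s|}{\sqrt{|s|}} .
\]
To see this, treat separately the points of modulus below $|s|/2$, above $2|s|$, and in between. Hence $s^d\Delta(s)/\Delta_0(s)\to1$ as $s\to\infty$ outside $\mathcal E$. This gives \eqref{D2} and \eqref{D3}. It also gives \eqref{D1}, by the maximum principle in the discs.

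If $\lambda$ is a large zero, then $\Delta(s)/(s-\lambda)$ does not vanish in the closed disc of $\mathcal E$ that contains $\lambda$. The minimum modulus principle and \eqref{D2} give \eqref{D4} for large indices. The remaining $\lambda^p_k,\lambda_m^h$ are finitely many simple zeros.
\end{proof}

\subsection{The multiplier}
Set $\alpha=\kappa\ell^2$ and $\omega_t=2\alpha/t^2$ for $t>0$. Define
\[
G(r)=-\frac1r+\int_0^r\Big(\sqrt{(x^{-4}-1)_+}-x^{-2}\Big)dx,\qquad r>0 .
\]
Then $G'(r)=\sqrt{(r^{-4}-1)_+}$, so $G$ is nondecreasing, and constant on $[1,\infty)$. An integration by parts gives
\[
G(1)=-2\int_0^1\frac{x^2\,dx}{\sqrt{1-x^4}}=-\frac{2\sqrt2\,\pi^{3/2}}{\Gamma(1/4)^2}=-\kappa^{-1/2}.
\]
For $\omega,t>0$ we use the variables
\begin{equation}\label{scale}
N=\sqrt{\alpha\omega/2},\quad r=\sqrt{\omega/\omega_t},\qquad\text{for which}\qquad \frac Nr=\frac\alpha t,\quad NG(1)=-\ell\sqrt{\omega/2}.
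\end{equation}

\begin{lemma}\label{mult}
For small $\tau>0$ there is an even entire function $M_\tau$ with the following properties.
\begin{itemize}
\item[(a)] $|M_\tau(s)|\le e^{\tau|s|/2}$ and $|M_\tau(s)-1|\le\exp(C\tau^3|s|^2)-1$ for all $s\in\mathbb C$.
\item[(b)] $|M_\tau(s)|\ge1$ whenever $\Re(s^2)\ge0$.
\item[(c)] For real $\omega$,
\[
|M_\tau(i\omega)|\,e^{\ell\sqrt{|\omega|/2}}\le Ce^{\alpha/\tau}\times
\begin{cases}e^{-c/\tau},&|\omega|\le\omega_\tau/2,\\ |1-\omega^2/\omega_\tau^2|^{-1/4},&|\omega|>\omega_\tau/2 .\end{cases}
\]
\end{itemize}
\end{lemma}

\begin{proof}
The increasing function $\phi_0(t)=te^{-\alpha/t}$ solves $\phi_0''=\frac14\omega_t^2\phi_0$. Define $M_t(s)=\sum_{j\ge0}p_j(t)s^{2j}$ by
\[
p_0=1,\qquad p_{j+1}(t)=\frac14\int_0^t\!\int_0^{t_1}\frac{\phi_0(t_2)^2}{\phi_0(t_1)^2}\,p_j(t_2)\,dt_2\,dt_1 .
\]
The $p_j$ are nonnegative and nondecreasing, and $p_j\le(t/2)^{2j}/(2j)!$. Since $\phi_0'/\phi_0\ge\alpha/t^2$, we have $\int_0^t\phi_0^2\le t^2\phi_0(t)^2/(2\alpha)$. Hence $p_{j+1}'\le t^2p_j/(8\alpha)$ and $p_j\le(t^3/(24\alpha))^j/j!$. This proves (a). It also shows that $M_t\to1$ and $\partial_tM_t\to0$ as $t\to0$, for fixed $s$.

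By construction, with primes denoting $t$-derivatives,
\begin{equation}\label{ode}
(\phi_0^2M')'=\tfrac14s^2\phi_0^2M,\qquad\text{that is,}\qquad(\phi_0M)''=\tfrac14(\omega_t^2+s^2)\,\phi_0M .
\end{equation}
If $\Re(s^2)\ge0$, then
\[
\big(\phi_0^2(|M|^2)'\big)'=2\phi_0^2\big(|M'|^2+\tfrac14\Re(s^2)|M|^2\big)\ge0.
\]
So $|M_t(s)|$ is nondecreasing in $t$, which proves (b).

For bounded $\omega$, (c) follows from (a), provided $c\le\alpha$. Fix $\omega>0$ with $N\ge3$, and use $r$ in place of $t$ as the variable. By \eqref{ode}, the real function $\phi(r)=re^{-N/r}M_t(i\omega)$ solves
\[
\phi_{rr}=N^2(r^{-4}-1)\phi .
\]
We apply the Liouville--Green transformation \cite[Chapter 6]{Olv}. Let $v=|r^{-4}-1|^{1/2}$, $d\zeta=v\,dr$ and $\chi=v^{1/2}\phi$. Then
\[
\chi_{\zeta\zeta}=(\pm N^2+\vartheta)\chi,\qquad\vartheta=-v^{-3/2}(v^{-1/2})_{rr},
\]
with the plus sign for $r<1$ and the minus sign for $r>1$. The quantity $X=(\chi^2+N^{-2}\chi_\zeta^2)^{1/2}$ therefore satisfies
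\begin{equation}\label{X}
X_r\le\big(NG'(r)+N^{-1}v|\vartheta|\big)X\qquad(r\ne1).
\end{equation}
For $r<1$ we have $\chi=(1-r^4)^{1/4}e^{-N/r}M_t(i\omega)$, so $Xe^{-NG}\to\sqrt2$ as $r\to0$.

Since $v^{-1/2}=r|1-r^4|^{-1/4}$, the function $v|\vartheta|$ is $O(r^4)$ at $0$, $O(|r-1|^{-5/2})$ at $1$, and $O(r^{-6})$ at infinity. Let $\varepsilon=N^{-2/3}<1/2$. The integral of $N^{-1}v|\vartheta|$ over $|r-1|\ge\varepsilon$ is then bounded uniformly in $N$. By \eqref{X}, $X\le Ce^{NG}$ on $(0,1-\varepsilon]$.

At the two points $r=1\pm\varepsilon$ we have $v\asymp\varepsilon^{1/2}$, $Nv\asymp\varepsilon^{-1}$ and $|v_r/v|\le C\varepsilon^{-1}$. Hence $X\asymp\varepsilon^{1/4}(|\phi|+\varepsilon|\phi_r|)$ there. Between these points $v\le C\varepsilon^{1/2}$ and $|\phi_{rr}|\le C\varepsilon^{-2}|\phi|$, so $|\phi|+\varepsilon|\phi_r|$ changes by at most a bounded factor. Thus $|\chi|\le CX(1-\varepsilon)$ on this interval, and $X(1+\varepsilon)\le CX(1-\varepsilon)$.

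Using \eqref{X} again on $[1+\varepsilon,\infty)$, we conclude that $|\chi|\le Ce^{NG}$ for all $r>0$. For $t=\tau$, by \eqref{scale}, this reads
\[
|M_\tau(i\omega)|\le C|1-r^4|^{-1/4}\exp\Big(\frac\alpha\tau-\ell\sqrt{\omega/2}-N\big(G(1)-G(r)\big)\Big),\qquad r^2=\frac\omega{\omega_\tau}.
\]
We always have $G(r)\le G(1)$. If $r^2\le1/2$, then $N(G(1)-G(r))\ge cN/r=c\alpha/\tau$. This proves (c).
\end{proof}

\subsection{Proof of the inequality \eqref{ing}}
Write $\|y\|=\|y\|_{L^2(0,T)}$ and $\Theta=\Theta(\tau)$. For small $\tau$ we have $\Theta\ge1$.

\smallskip
{\bf Step 1.} \emph{Biorthogonal functions.} By \eqref{D3} and Lemma \ref{mult}(c),
\begin{equation}\label{L2}
\int_{\mathbb R}\frac{|\Delta(i\omega)M_\tau(i\omega)|^2}{1+\omega^2}\,d\omega\le Ce^{2\alpha/\tau}\Big(e^{-2c/\tau}+\omega_\tau^{-2-2d}\int_{1/2}^\infty\frac{x^{-3-2d}\,dx}{|1-x^2|^{1/2}}\Big)\le C\Theta^2 .
\end{equation}
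Let $\lambda$ be a zero of $\Delta$, and let $j\ge1$ be at most its multiplicity. Put
\[
\Psi_{\lambda,j}(s)=\frac{\Delta(s)M_\tau(s)e^{\tau s/2}}{(s-\lambda)^j}.
\]
By \eqref{D1} and Lemma \ref{mult}(a), the entire function $e^{-Ts/2}\Psi_{\lambda,j}$ has exponential type at most $T/2$. By \eqref{L2} it is square integrable on $i\mathbb R$. The Paley--Wiener theorem \cite{You} gives
\[
\Psi_{\lambda,j}(s)=\int_0^Te^{st}\psi_{\lambda,j}(t)\,dt,\qquad\psi_{\lambda,j}\in L^2(0,T).
\]
Since $\Re\lambda\le-1$, we have $|i\omega-\lambda|\ge\max\big(1,c(1+|\omega|)/|\lambda|\big)$. Plancherel's theorem gives $\|\psi_{\lambda,j}\|\le C|\lambda|\Theta$. For $\lambda=\lambda^p_k$ we have the better bound $|i\omega-\lambda|\ge c(1+|\omega|)$, and so $\|\psi_{\lambda,1}\|\le C\Theta$.

\smallskip
{\bf Step 2.} \emph{All modes except the high hyperbolic ones.} If $\lambda$ is a simple zero, then $\int_0^Ty\,\psi_{\lambda,1}\,dt$ equals the coefficient of $e^{\lambda t}$ in $y$ multiplied by $\Delta'(\lambda)M_\tau(\lambda)e^{\tau\lambda/2}$. By \eqref{D4} and Lemma \ref{mult}(b),
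\begin{equation}\label{ak}
|a_k|\le Ck^{2+2d}e^{-\tau\Re\lambda_k^p/2}\,\Theta\|y\| .
\end{equation}
Let $\delta=\tau^{3/2}$. By Lemma \ref{mult}(a) there is $c_1>0$ such that $|M_\tau(s)|\ge1/2$ for $\delta|s|\le c_1$. Hence $|b_m|\le C|m|e^{-c\sqrt{|m|}}\Theta\|y\|$ whenever $\delta|\lambda_m^h|\le c_1$, and
\begin{equation}\label{blow}
\sum_{\delta|\lambda_m^h|\le c_1}|b_m|^2\le C\Theta^2\|y\|^2 .
\end{equation}

Now let $\lambda$ be a root of $\Pi$ of multiplicity $n_\lambda$. We have $\int_0^Tt^le^{\lambda t}\psi_{\lambda,j}\,dt=\Psi^{(l)}_{\lambda,j}(\lambda)$, and $\psi_{\lambda,j}$ annihilates the terms of $y$ with other exponents. As $\tau\to0$, $M_\tau(s)e^{\tau s/2}\to1$ locally uniformly. So the matrix $(\Psi^{(l)}_{\lambda,j}(\lambda))$, with $0\le l<n_\lambda$ and $1\le j\le n_\lambda$, has a limit. The limit is invertible, because $\Delta(s)/(s-\lambda)^j$ vanishes at $\lambda$ to order exactly $n_\lambda-j$. Hence all coefficients of $y_0$ are bounded by $C\Theta\|y\|$.

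\smallskip
{\bf Step 3.} \emph{High hyperbolic modes.} We damp the parabolic part with the filter
\[
\mathcal Fy(t)=y(t)-\int_0^1y(t+\delta x)\,dx .
\]
It multiplies $e^{\lambda t}$ by $\varsigma(\delta\lambda)$, where $\varsigma(z)=1-\int_0^1e^{zx}dx$. On the half-plane $\Re z\le0$, we have $|\varsigma(z)|\le\min(2,|z|)$. There $\varsigma$ vanishes only at $0$ and tends to $1$ at infinity, so $|\varsigma(z)|\ge c$ for $|z|\ge c_1$.

Let $n=2d+2$ and $I=(3\tau/4,\,3\tau/4+T_*)$. For small $\tau$ we have $n\delta\le\tau/4$, and so $\|\mathcal F^ny\|_{L^2(I)}\le2^n\|y\|$. By \eqref{ak}, the parabolic part of $\mathcal F^ny$ has $L^2(I)$ norm at most
\[
C\Theta\|y\|\sum_kk^{1+2d}(\delta k^2)^ne^{\tau\Re\lambda_k^p/4}\le C\Theta\|y\|\,\delta^n\tau^{-1-d-n}=C\Theta\|y\| .
\]
By Step 2, the same bound holds for $\mathcal F^ny_0$ and for the terms with $|m|<m_1$. Applying \eqref{riesz}, translated to $I$, to the remaining terms gives
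\[
\sum_{|m|\ge m_1}|\varsigma(\delta\lambda_m^h)|^{2n}|b_m|^2\le C\Theta^2\|y\|^2 .
\]
For small $\tau$, this controls all the coefficients missing from \eqref{blow}. Inequality \eqref{ing} follows. \qed

\subsection{Proof of the lower bound}
Assume that $|a_{k_0}|\le K\|y\|_{L^2(0,T)}$ for all sums \eqref{sums}, and put $\lambda_*=\lambda^p_{k_0}$. By the Hahn--Banach theorem there is $\psi\in L^2(0,T)$ with $\|\psi\|\le K$ and $\int_0^Ty\psi\,dt=a_{k_0}$. The function $\Psi(s)=\int_0^Te^{st}\psi\,dt$ equals $1$ at $\lambda_*$. It vanishes at all other zeros of $\Delta$, with multiplicity. Thus
\[
W(s)=\frac{(s-\lambda_*)\Psi(s)e^{-\tau s/2}}{\Delta(s)}
\]
is entire, and $|W(\lambda_*)|\ge c$. By \eqref{D2} and the maximum principle in the discs of $\mathcal E$,
\begin{equation}\label{W}
|W(s)|\le C_\psi\exp\big(\tau|\Re s|/2+C\sqrt{|s|}\big).
\end{equation}

Let $\Sigma=\{i\omega:\omega\in\mathbb R,\ |\omega|\ge\omega_\tau\}$. With the principal square root, define
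\[
F(s)=\frac12\int_0^\tau\Big(\sqrt{\omega_t^2+s^2}-\omega_t\Big)dt,\qquad s\in\mathbb C\setminus\Sigma .
\]
We use two elementary inequalities:
\[
\Big|\sqrt{\omega_t^2+s^2}-\omega_t\Big|\le|s|,\qquad\Re\sqrt{\omega_t^2+s^2}\ge|\Re s| .
\]
By the first, $F$ is holomorphic, extends continuously to each side of $\Sigma$, and satisfies $|F(s)|\le\tau|s|/2$. Using the first for $t<|s|^{-1/2}$ and the second for $t>|s|^{-1/2}$, we get
\begin{equation}\label{F1}
\Re F(s)\ge\tau|\Re s|/2-C\sqrt{|s|}\qquad(|s|\ge\tau^{-2}).
\end{equation}
On either side of $\Sigma$, the change of variables \eqref{scale} gives $\Re F(i\omega)=N(G(r)+1/r)$ with $r=\sqrt{|\omega|/\omega_\tau}\ge1$. Hence
\begin{equation}\label{F2}
\Re F(i\omega)=\frac\alpha\tau-\ell\sqrt{|\omega|/2}\qquad(|\omega|\ge\omega_\tau).
\end{equation}

Consider the function
\[
H(s)=W(s)\,e^{-F(s)}\Big(\omega_\tau+\sqrt{\omega_\tau^2+s^2}\Big)^{-d-2},
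\]
which is holomorphic in $\mathbb C\setminus\Sigma$. On $\Sigma$ the last bracket has modulus $|\omega|$. By \eqref{D3} and \eqref{F2}, the two boundary values of $H$ satisfy
\[
|H_\pm(i\omega)|\le Ce^{-\alpha/\tau}|\omega|^{-1/2}|\Psi(i\omega)|\qquad(|\omega|\ge\omega_\tau).
\]
In each half-plane $\pm\Re s>0$, the function $(1\pm s)^{1/2}H(s)$ is therefore bounded on the boundary. By \eqref{W} and \eqref{F1} it is $O(e^{C\sqrt{|s|}})$ inside. The Phragm\'en--Lindel\"of principle gives $H(s)=O(|s|^{-1/2})$ at infinity, with a constant that may depend on $\psi$ and $\tau$.

Integrate $H(s)/(s-\lambda_*)$ around a large half-disc in each half-plane, and add the results. The contributions of the arcs tend to zero, and those of the segment $(-i\omega_\tau,i\omega_\tau)$ cancel. By Cauchy's formula, the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
|H(\lambda_*)|\le Ce^{-\alpha/\tau}\int_{|\omega|\ge\omega_\tau}|\omega|^{-3/2}|\Psi(i\omega)|\,d\omega\le Ce^{-\alpha/\tau}\,\omega_\tau^{-1}K .
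\]
On the other hand, $|H(\lambda_*)|\ge c\,\omega_\tau^{-d-2}$ for small $\tau$. Hence
\[
K\ge c\,\omega_\tau^{-d-1}e^{\alpha/\tau}\ge c\,\Theta(\tau).
\]
This completes the proof of Proposition \ref{ingham}. \qed

\section{Null-controllability and its cost}\label{s:null}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We saw in Section \ref{s:obs} that $d<\infty$. By Section \ref{s:wp}, we may argue on the auxiliary system. By Proposition \ref{basis}, the finite sums
\[
\Phi=\Phi_0+\sum_{k\ge k_0}\frac{a_k}{\B^*\Phi_k^p}\Phi_k^p+\sum_{|m|\ge k_0}\frac{b_m}{\B^*\Phi_m^h}\Phi_m^h,\qquad\Phi_0\in\Z_0,
\]
are dense in $\Z$. By \eqref{quot}, their outputs $y_\Phi$ are exactly the sums \eqref{sums}, and the hypotheses of Proposition \ref{ingham} hold.

\smallskip
{\bf Step 1.} \emph{Controllable states and the upper bound.} Let $T=T_*+\tau$ with $0<\tau\le\tau_0$. The invariance of $\N$, the Riesz basis property, \eqref{obs} and \eqref{quot} give
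\[
\operatorname{dist}(e^{TA^*}\Phi,\N)^2\le C\Big(\|y_0\|_{L^2(0,1)}^2+\sum_kk^2|a_k|^2e^{2T\Re\lambda_k^p}+\sum_m|b_m|^2\Big).
\]
Since $\sum_kk^{6+4d}e^{2T_*\Re\lambda^p_k}<\infty$, inequality \eqref{ing} bounds the right side by $C\Theta(\tau)^2\|y_\Phi\|^2_{L^2(0,T)}$. For $U_0\in\N^\perp$ we obtain
\[
|\ip{U_0}{e^{TA^*}\Phi}|\le C\Theta(\tau)\|U_0\|\,\|y_\Phi\|_{L^2(0,T)}.
\]
The Hahn--Banach theorem provides $g$ with $\|g\|\le C\Theta(\tau)\|U_0\|$ for which the right side of \eqref{dual} vanishes for all finite sums $\Phi$. Thus $U(T)=0$. With \eqref{equiv}, this gives the upper bound in (iii). For larger $T$, extend the control by zero.

Conversely, suppose that $U(T)=0$. Taking $\Phi\in\N$ in \eqref{dual} shows that $U_0$ is orthogonal to $e^{TA^*}\N=\N$.

\smallskip
{\bf Step 2.} \emph{The lower bound, and null-controllability for $T\le T_*$.} Let $U_*$ be the vector of the biorthogonal basis that corresponds to $\Phi^p_{k_0}$. It is orthogonal to $\Z_0$, hence to $\N$. If $g$ steers $U_*$ to zero in time $T=T_*+\tau$, then \eqref{dual} gives $|a_{k_0}|\le C\|g\|\,\|y_\Phi\|_{L^2(0,T)}$. By Proposition \ref{ingham}, $\|g\|\ge c\Theta(\tau)$. Since $\Theta(\tau)\to\infty$ as $\tau\to0$, \eqref{equiv} gives $\|h\|\ge c\Theta(\tau)$ after decreasing $\tau_0$. This completes (iii).

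If a control steered $U_*$ to zero in a time $T\le T_*$, its extension by zero would do so in every time $T_*+\tau$, with the same norm. This contradicts the lower bound.

\smallskip
{\bf Step 3.} \emph{Approximate controllability.} By \eqref{dual}, it holds in time $T$ if and only if $\Phi\mapsto y_\Phi\in L^2(0,T)$ is injective on $\Z$. This fails if $d>0$.

Let $d=0$ and $T>T_*$; we may assume $T\le T_*+\tau_0$. The coefficients of $\Phi$ are continuous functionals. So the bound that \eqref{ing} gives for each of them extends to all $\Phi\in\Z$, and the map is injective.

Finally, let $T\le T_*$. By \eqref{riesz}, the series $\sum_{|m|\ge m_1}b_me^{\lambda_m^ht}$ with square summable coefficients fill a subspace of codimension $2m_1-1$ in $L^2(0,T_*)$. Some nontrivial combination of $2m_1$ parabolic exponentials belongs to this subspace. By \eqref{obs} and Proposition \ref{basis}, this produces a nonzero $\Phi\in\Z$ with $y_\Phi=0$ on $(0,T_*)$.
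\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{unit}]
Since $(1-\sigma)(1+3\sigma)\le4/3$, the lengths in Theorem \ref{crit}(i) are at least $\sqrt3\,\pi>1$. The lengths in Theorem \ref{crit}(iii) are algebraic multiples of $\pi$, and $\pi$ is transcendental, so none of them equals $1$. Hence $d=0$ for every $b>0$. Apply Theorem \ref{main} with $T_*=\ell=1$.
\end{proof}

\section{Detailed spectral analysis}\label{s:detail}
This section proves Lemma \ref{branches}. Besides the definition of $A^*$, it uses only the identities \eqref{SL}--\eqref{flux}.

\subsection{The uncoupled operators}
By \eqref{SL}, the operator $\mathcal P$ with Dirichlet conditions is a regular Sturm--Liouville operator. It is self-adjoint for the inner product $(\cdot,\cdot)_p$ of $L^2(w\,dx)$. By the Liouville transformation, its eigenvalues are
\[
\mu_k=-\pi^2k^2/\ell^2+O(1),\qquad k\ge1 .
\]
Let $\varphi_k$ be the orthonormal eigenfunctions. For $j=-1,0,1,2$, the expression $(\sum_kk^{2j}|(\cdot,\varphi_k)_p|^2)^{1/2}$ is an equivalent norm on $H^{-1}$, $L^2$, $H_0^1$ and $H^2\cap H^1_0$, respectively.

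The operator $\mathcal T=V\partial_x-PQ/D$, with the condition $\xi(0)=\xi(L)$, has the eigenpairs
\[
\gamma_m=\beta+\frac{2\pi im}{T_*},\qquad e_m(x)=\exp\int_0^x\frac{\gamma_m+PQ/D}{V},\qquad m\in\mathbb Z .
\]
We have $e_m(L)=1$. The $e_m$ form an orthonormal basis for the inner product $(\cdot,\cdot)_h$ with weight $(T_*Ve_0^2)^{-1}$. An integration by parts in the oscillating factor gives
\begin{equation}\label{osc}
\Big|\int_0^Le_m\psi\,dx\Big|+|(\psi,e_m)_h|\le\frac{C\|\psi\|_{H^1}}{1+|m|},\qquad\psi\in H^1(0,L).
\end{equation}

\subsection{The parabolic branch}
Let $k$ be large and $|\lambda-\mu_k|\le\sqrt k$. The periodic operator $V\partial_x$ is skew-adjoint in $L^2(dx/V)$, so $\|(\lambda-V\partial_x)^{-1}\|\le Ck^{-2}$. For $\eta\in H_0^1$ put
\[
\xi=(\lambda-V\partial_x)^{-1}(P\eta'-R\eta),\qquad K\eta=Q\xi' .
\]
Then $\|\xi\|+\|K\eta\|_{H^{-1}}\le Ck^{-2}\|\eta\|_{H^1}$, and \eqref{eig} becomes $(\lambda-\mathcal P)\eta=K\eta$.

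Let $S=\sum_{j\ne k}(\lambda-\mu_j)^{-1}(\cdot,\varphi_j)_p\,\varphi_j$. Since $|\lambda-\mu_j|\ge c|j^2-k^2|$ for $j\neq k$,
\[
\|S\|_{H^{-1}\to L^2}\le C,\qquad\|S\|_{H^{-1}\to H_0^1}\le Ck .
\]
Thus $SK$ has norm $O(1/k)$ on $H_0^1$, and $\eta=(I-SK)^{-1}\varphi_k$ is holomorphic in $\lambda$. It satisfies
\[
\|\eta\|_{H^1}\le Ck,\qquad\|\xi\|+\|K\eta\|_{H^{-1}}+\|\eta-\varphi_k\|\le C/k,
\]
and
\[
(\lambda-\mathcal P)\eta-K\eta=\big(\lambda-\mu_k-(K\eta,\varphi_k)_p\big)\varphi_k,\qquad|(K\eta,\varphi_k)_p|\le C .
\]
By Rouch\'e's theorem, the scalar factor vanishes at some $\lambda_k^p=\mu_k+O(1)$. At that point $\xi\in H^1$, and hence $\eta\in H^2$. So $\Phi_k^p=(\xi,\eta)$ is an eigenfunction with the stated properties.

\subsection{The hyperbolic branch}
Let $|m|$ be large and $|\lambda-\gamma_m|\le\pi/T_*$. Then $|\lambda-\mu_j|\ge c(|m|+j^2)$ for all $j\ge1$. For $\xi\in L^2$, now put
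\[
\eta=(\lambda-\mathcal P)^{-1}(Q\xi'),\qquad K\xi=f,
\]
with $f$ given by \eqref{qf}. Problem \eqref{eig} becomes $(\lambda-\mathcal T)\xi=K\xi$. Expanding in the $\varphi_j$ gives
\[
\|\eta\|_{H^1}+|m|^{1/2}\|\eta\|\le C\|\xi\| .
\]
The second identity of \eqref{flux} holds in the sense of distributions, and it gives
\[
\|K\xi\|_{H^1}\le C(\|\xi\|+|m|\,\|\eta\|)\le C|m|^{1/2}\|\xi\| .
\]

For $\xi=e_m$ these bounds improve. Let $\psi\in L^2$ and $\chi=(\bar\lambda-\mathcal P)^{-1}\psi$, so that $\|\chi\|_{H^2}\le C\|\psi\|$. By \eqref{osc},
\[
|(\eta,\psi)_p|=\Big|\int_0^Le_m\,(wQ\bar\chi)'\,dx\Big|\le\frac{C\|\psi\|}{|m|}.
\]
Hence $\|\eta\|\le C/|m|$ when $\xi=e_m$, and $\|Ke_m\|_{H^1}\le C$.

Now let $S=\sum_{j\ne m}(\lambda-\gamma_j)^{-1}(\cdot,e_j)_h\,e_j$, which maps $L^2$ into the domain of $\mathcal T$. By \eqref{osc}, the $j$-th coefficient of $S\psi$ is at most $C\|\psi\|_{H^1}(1+|j|)^{-1}|j-m|^{-1}$. Therefore
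\[
\|S\|_{H^1\to L^2}\le\frac C{|m|},\qquad\|S\|_{H^1\to L^\infty}\le\frac{C\log|m|}{|m|}.
\]
Thus $SK$ has norm $O(|m|^{-1/2})$ on $L^2$, and $\xi=(I-SK)^{-1}e_m$ is holomorphic in $\lambda$. From $\xi-e_m=(I-SK)^{-1}SKe_m$ we get $\|\xi-e_m\|\le C/|m|$. Applying the above estimates to $e_m$ and to $\xi-e_m$ gives
\[
\|\eta\|\le C/|m|,\qquad\|K\xi\|_{H^1}\le C .
\]
So $\xi-e_m=SK\xi$ tends to zero uniformly, and $\xi(L)\to1$. Finally, using \eqref{osc} once more,
\[
(\lambda-\mathcal T)\xi-K\xi=\big(\lambda-\gamma_m-(K\xi,e_m)_h\big)e_m,\qquad|(K\xi,e_m)_h|\le C/|m| .
\]
By Rouch\'e's theorem, the scalar factor vanishes at some $\lambda_m^h=\gamma_m+O(1/|m|)$. At that point $\Phi^h_m=(\xi,\eta)$ belongs to $\mathcal D(A^*)$ and is the required eigenfunction. This proves Lemma \ref{branches}. \qed

\section{Concluding remarks}\label{s:end}
\begin{itemize}
\item {\bf The uncontrollable modes.} At a critical length of \eqref{const}, the unobservable eigenvalues are $-\frac12(1-\sigma)(1+\sigma)^2$ for $b<1$, and $-2-b^2\pm i\sqrt{b^4+2b^2+2}$ for $b>3/\sqrt2$. By \eqref{dual}, the corresponding components of the state decay at these rates whatever the control.
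\item {\bf Regular data.} The state $U_*$ of Section \ref{s:null} is an eigenfunction of $A_1$, so it is smooth. Smoothness of the data therefore neither shortens the minimal time nor lowers the order of the worst-case cost.
\item {\bf Open questions.} We have not shown that $\mathcal K(T_*+\tau)/\Theta(\tau)$ has a limit as $\tau\to0$. Our results concern the linearized system with a control on the density. They do not decide whether the nonlinear terms restore controllability at a critical length.
\end{itemize}

\end{document}
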